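# The limits of information pooling in hyperbolic wavelet bases under the supremum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information pooling can achieve in hyperbolic wavelet bases under the supremum norm, in Gaussian white noise of level $\varepsilon$ and fixed dimension $d\geqslant2$. We consider Hölder bodies, defined by bounds on the coefficients that depend only on the scale, are monotone and decay geometrically. The minimax risk on such a body has the order of an explicit function evaluated at $\varepsilon(\log\varepsilon^{-1})^{1/2}$. The hyperbolic hard thresholding and hard tree estimators achieve this bound with the exponent $d/2$ in place of $1/2$. On bodies of mixed smoothness, this cannot be improved by a shrinkage rule that pools only over equal or finer scales and is polynomially faster at the zero function. Among all estimators, the best exponent valid on every body is exactly $d/4$. Adaptation over these bodies is therefore possible for $d=2$ and impossible for $d\geqslant3$. The obstruction comes from sums of $K$ anisotropic Hölder functions whose unknown exponents share a harmonic mean. We find their minimax rate for every $K\leqslant(\log\varepsilon^{-1})^{d-1}$.

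*Keywords:* Adaptation; Anisotropy; Hyperbolic wavelet basis; Information pooling; Maxiset; Supremum norm

## 1. Introduction

A hyperbolic wavelet basis has a separate dilation parameter for each coordinate. One basis can therefore represent anisotropic smoothness, dominating mixed smoothness and additive structure. Neumann [15] used this flexibility to build adaptive thresholding estimators under quadratic loss.

Autin, Claeskens and Freyermuth [2] asked whether such estimators benefit from pooling information across coefficients. They extended the hard tree rule of [1] to the hyperbolic basis and computed its maxiset under a Besov loss of index $2\leqslant p<\infty$. For thresholds of order $\varepsilon(\log\varepsilon^{-1})^c$, they proved that this maxiset contains that of hard thresholding when $d\leqslant pc$, and they attributed the restriction to a curse of dimensionality. Further rules are studied in [3]. These results concern particular methods. They leave open whether the dimension is an obstacle for every way of pooling information.

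The supremum norm is an unexpected place to find such an obstacle. The condition $d\leqslant pc$ weakens as $p$ grows. Moreover, adaptation in supremum norm costs only a constant for unknown smoothness [14], for unknown anisotropy [4] and for the structural models of Goldenshluger and Lepski [13].

We show that the obstacle exists and we measure it. The minimax risk on a regular Hölder body $H(\Omega)$ (Definition 5.1) is described by an explicit function $r_\Omega$. The table gives the smallest $c$ for which the rate $r_\Omega(\varepsilon(\log\varepsilon^{-1})^c)$ can be guaranteed on all these bodies.

| Estimators | Best exponent $c$ |
|---|---|
| Estimators that know $\Omega$ | $1/2$ |
| Estimators that do not know $\Omega$ | $d/4$ |
| Descendant rules (Definition 4.2) that do not know $\Omega$ | $d/2$ |

The two estimators of [2] are descendant rules and attain $d/2$. Their exponent can thus be halved, and no estimator can do more. To our knowledge, this failure of adaptation in supremum norm has not been observed before.

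The closest earlier results concern the sum of the coordinates of a sparse Gaussian mean, studied by Cai and Low [7], Collier, Comminges and Tsybakov [8], and Collier et al. [9]. We borrow their random-support priors and their device of switching between plain summation and thresholding. The link is that the value of a function at a point is a sum over scales, and there are about $(\log\varepsilon^{-1})^{d-1}$ incomparable scales of each relevant volume. In the supremum norm, polynomially many such sums must be estimated at once, with unequal weights. We also use Lepski's selection method [14], perturbations in the spirit of Donoho [10], and a change of measure of the kind used by Brown and Low [5] and, for information pooling, by Cai [6].

Sections 2 and 3 fix the basis and the model, and Section 4 defines the estimators. Section 5 states the main results. Section 6 explains the role of the dimension through compound models, and Section 7 concludes. All proofs are in Appendix A.

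## 2. Hyperbolic wavelet bases

### 2.1. Scales and layers

Fix $d\geqslant2$ and a compactly supported orthonormal wavelet $\psi$ that is either Hölder continuous or the Haar wavelet. Its periodized dilates and translates, together with $\psi_{-1,0}=1$, form an orthonormal basis of $L_2([0,1))$. The hyperbolic basis consists of the products

$$\psi_{j,k}(x)=\prod_{i=1}^d\psi_{j_i,k_i}(x_i),\qquad j\in\mathbb J=\{-1,0,1,\dots\}^d,\quad 0\leqslant k_i<2^{j_i^+}.$$

We call $j$ a *scale* and put $|j|=\sum_i j_i^+$. The scales with $|j|=n$ form the $n$th *layer*, which has at most $2^d(n+1)^{d-1}$ elements. For some $C_0\geqslant1$,

$$\sum_k|\psi_{j,k}(x)|\leqslant C_02^{|j|/2},\qquad \|\psi_{j,k}\|_1\leqslant C_02^{-|j|/2}. \tag{1}$$

For each $J\geqslant1$ there is a set $\mathbb G_J$ of at most $e^{CJ}$ points such that

$$\|g\|_\infty\leqslant2\max_{x\in\mathbb G_J}|g(x)|\qquad\text{for all }g\in\operatorname{span}\{\psi_{j,k}:|j|\leqslant J\}. \tag{2}$$

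For the Haar basis, take a dyadic grid. Otherwise, (1) shows that $g$ has Hölder constant at most $e^{CJ}\|g\|_\infty$, so a grid of mesh $e^{-C'J}$ suffices.

### 2.2. Heredity between scales

We order scales coordinatewise. A set of scales is *hereditary* if, with each $j$, it contains every $j'\leqslant j$. As in [2], $(j',k')$ is a *descendant* of $(j,k)$ if $j$ and $j'$ have their entries $-1$ in the same places and the dyadic rectangle of $(j',k')$ is contained in that of $(j,k)$. In particular, this requires $j'\geqslant j$.

## 3. Model, loss and maxisets

We observe

$$\hat\theta_{j,k}=\theta_{j,k}+\varepsilon\xi_{j,k},\qquad\theta_{j,k}=\langle f,\psi_{j,k}\rangle,$$

where the $\xi_{j,k}$ are independent standard Gaussian variables and $0<\varepsilon<e^{-1}$. Throughout,

$$\ell=\log\varepsilon^{-1},\qquad J=\lceil2\log_2\varepsilon^{-1}\rceil,\qquad\alpha=\frac{2\gamma}{1+2\gamma}\quad(\gamma>0).$$

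An estimator is a family indexed by $\varepsilon$, and its risk is $R_\varepsilon(\hat f,f)=\mathbb E_f\|\hat f-f\|_\infty$. We write $R_\varepsilon(\hat f,\mathcal F)$ for its supremum over a class $\mathcal F$, and $R^*_\varepsilon(\mathcal F)$ for the minimax risk. The maxiset of $\hat f$ at the rate $w_\varepsilon$ is

$$MS(\hat f,w_\varepsilon)=\Big\{f:\limsup_{\varepsilon\to0}w_\varepsilon^{-1}R_\varepsilon(\hat f,f)<\infty\Big\}.$$

Constants may depend on $d$ and $\psi$, and the relations $\lesssim$, $\gtrsim$, $\asymp$ are meant for small $\varepsilon$.

## 4. Thresholding estimators

**Definition 4.1** (see [2]). Let $m\geqslant6$ and $\lambda_\varepsilon=m\varepsilon\sqrt\ell$, and consider only the scales with $2^{|j|}<\lambda_\varepsilon^{-2}$. The *hard thresholding estimator* $\hat f^H$ keeps the empirical coefficients that exceed $\lambda_\varepsilon$ in absolute value. The *hard tree estimator* $\hat f^T$ keeps every coefficient having such a descendant, itself included. Both keep the coefficient of the constant function.

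**Definition 4.2.** A *descendant rule* is an estimator

$$\hat f=\sum_{|j|\leqslant C\ell}\sum_kw_{j,k}\hat\theta_{j,k}\psi_{j,k},$$

where $C$ is any constant and each $w_{j,k}\in[0,1]$ depends only on $\varepsilon$ and on the observations at scales $j'\geqslant j$.

This class contains $\hat f^H$, $\hat f^T$ and block thresholding within a scale. Our next estimator pools information across incomparable scales, through a single parameter. Let $S_t(x)=\operatorname{sign}(x)(|x|-t)_+$, and define the nondecreasing function

$$y(z)=\begin{cases}0,&\ell^dz^2\leqslant1,\\ \ell z+2\sqrt{\log(\ell^dz^2)},&\ell^dz^2>1,\end{cases}\qquad z\geqslant0.$$

**Definition 4.3.** For $\rho>0$, put $z_n=\varepsilon2^{n/2}/\rho$, $t_n=\varepsilon y(z_n)$ and

$$\hat f_\rho=\sum_{|j|\leqslant J}\sum_kS_{t_{|j|}}(\hat\theta_{j,k})\psi_{j,k}.$$

Let $\hat\rho$ be the smallest $\rho$ in $\mathcal P=\{2^i\varepsilon:0\leqslant i\leqslant J\}$ such that

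$$\|\hat f_\rho-\hat f_{\rho'}\|_\infty\leqslant m_0\rho'\qquad\text{for all }\rho'\in\mathcal P\text{ with }\rho'\geqslant\rho.$$

The *graded thresholding estimator* is $\hat f^G=\hat f_{\hat\rho}$. Here $m_0=14C_1$, where the constant $C_1$ of Lemma A.4 depends only on $d$ and $\psi$.

The threshold vanishes on coarse layers and then increases with the layer. Many pure noise coefficients survive it, but their contributions at each point largely cancel.

## 5. Maxisets in supremum norm

### 5.1. Sequence spaces and minimax rates

**Definition 5.1** (Hölder body). For $\Omega:\mathbb J\to[0,\infty)$, let

$$H(\Omega)=\{f:|\theta_{j,k}|\leqslant2^{-|j|/2}\Omega_j\text{ for all }j,k\}.$$

We call $\Omega$ and $H(\Omega)$ *regular* if $\Omega$ is nonincreasing and, for some $C,\sigma_1,\sigma_2>0$,

$$C^{-1}2^{-\sigma_1n}\leqslant\max_{|j|=n}\Omega_j\leqslant C2^{-\sigma_2n}\qquad(n\geqslant0).$$

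The choice $\Omega_j=2^{-\gamma|j|}$ describes dominating mixed smoothness. The choice $\Omega^s_j=2^{-\max_i j_i^+s_i}$ gives the anisotropic body $B^s=H(\Omega^s)$, which is the unit ball of the Besov body of [2] with $p=\infty$. We put

$$\mathcal S_\gamma=\Big\{s\in(0,\infty)^d:\sum_is_i^{-1}=\gamma^{-1}\Big\}.$$

For a summable nonzero $\Omega$, let

$$\beta_\Omega(u)=\sum_j\min(\Omega_j,u2^{|j|}),$$

and let $r_\Omega(\lambda)$ be the unique $r>0$ with $r=\beta_\Omega(\lambda^2/r)$. Since $\beta_\Omega$ is nondecreasing,

$$r_\Omega(\lambda)\leqslant\max\{\beta_\Omega(u),\lambda^2/u\}\qquad\text{for every }u>0. \tag{3}$$

**Theorem 5.1** (Known body). *For every regular $\Omega$,*

$$R^*_\varepsilon(H(\Omega))\asymp r_\Omega(\varepsilon\ell^{1/2}).$$

*This rate is attained by projecting the data on a hereditary set of scales that depends on $\Omega$ and $\varepsilon$.*

**Definition 5.2** (Weak Hölder space). Put $\Omega_j(f)=2^{|j|/2}\max_k|\theta_{j,k}|$. The space $W_\gamma$ consists of the functions $f$ such that

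$$\mathcal N(f)=\sup_{u>0}u^{-\gamma/(1+\gamma)}\sum_j\min(\Omega_j(f),u2^{|j|})<\infty.$$

**Proposition 5.1.** *Let $\gamma>0$.*

1. *$W_\gamma$ is a vector space on which $\mathcal N(f-g)$ is a complete metric. Moreover, $\mathcal N(Lf)=L^{1/(1+\gamma)}\mathcal N(f)$ for $L>0$, and $\|f\|_\infty\leqslant C\mathcal N(f)^{1+\gamma}$.*
2. *There is $C_\gamma$ such that $\mathcal N(f)\leqslant C_\gamma$ for all $f\in B^s$ and all $s\in\mathcal S_\gamma$.*
3. *$W_\gamma$ is the union of the regular bodies for which $r_\Omega(\lambda)=O(\lambda^\alpha)$ as $\lambda\to0$.*

Thus $W_\gamma$ collects all regular bodies on which the classical rate $(\varepsilon\sqrt\ell)^\alpha$ is attainable.

### 5.2. Main results

**Theorem 5.2** (Descendant rules).

1. *For every regular $\Omega$, both $\hat f^H$ and $\hat f^T$ have risk $O(r_\Omega(\varepsilon\ell^{d/2}))$ on $H(\Omega)$. Their risk at $f=0$ is $O(\varepsilon)$.*
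2. *Let $\Omega_j=2^{-\gamma|j|}$. Every descendant rule such that $R_\varepsilon(\hat f,0)=O(\varepsilon^{\alpha+\eta})$ for some $\eta>0$ satisfies*
$$R_\varepsilon(\hat f,H(\Omega))\gtrsim r_\Omega(\varepsilon\ell^{d/2}).$$

The condition at zero holds for any rule that is minimax up to logarithms on one body of mixed smoothness $\gamma'>\gamma$.

**Theorem 5.3** (Graded thresholding). *There is $C=C(d,\psi)$ such that, for every regular $\Omega$ and all $\varepsilon\leqslant\varepsilon_0(\Omega)$,*

$$R_\varepsilon(\hat f^G,H(\Omega))\leqslant C\,r_\Omega(\varepsilon\ell^{d/4}).$$

*In particular, $W_\gamma\subset MS(\hat f^G,(\varepsilon\ell^{d/4})^\alpha)$ for every $\gamma>0$.*

**Theorem 5.4** (Lower bound for all estimators). *Let $\gamma>0$ and let $\hat f$ be any estimator, possibly depending on $\gamma$. If $W_\gamma\subset MS(\hat f,w_\varepsilon)$, then*

$$w_\varepsilon\gtrsim(\varepsilon\ell^{d/4})^\alpha.$$

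No uniformity in $f$ is assumed in Theorem 5.4. Every estimator misses any faster rate at some fixed function of $W_\gamma$. For the rates $(\varepsilon\ell^c)^\alpha$ used in [2], some estimator has a maxiset containing $W_\gamma$ if and only if $d\leqslant4c$.

## 6. The curse of dimensionality for compound models

For $\mathbf s=(s^1,\dots,s^K)\in\mathcal S_\gamma^K$, let

$$\mathcal F(\mathbf s)=B^{s^1}+\dots+B^{s^K}=H(\Omega^{s^1}+\dots+\Omega^{s^K}),\qquad\mathcal F_{\gamma,K}=\bigcup_{\mathbf s\in\mathcal S_\gamma^K}\mathcal F(\mathbf s).$$

Both classes consist of sums of $K$ anisotropic components. The anisotropies are known in the first class and unknown in the second.

**Theorem 6.1.** *Fix $\gamma>0$ and put*

$$v_K=\frac{\ell}{K}+\log\Big(1+\frac{\ell^d}{K^2}\Big).$$

*Uniformly over the integers $1\leqslant K\leqslant\ell^{d-1}$,*

$$\sup_{\mathbf s}R_\varepsilon^*(\mathcal F(\mathbf s))\asymp K\Big(\frac{\varepsilon^2\ell}{K}\Big)^{\alpha/2},\qquad R^*_\varepsilon(\mathcal F_{\gamma,K})\asymp K(\varepsilon^2v_K)^{\alpha/2}.$$

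*The second rate is attained by $\hat f^G$, which uses neither $\gamma$ nor $K$.*

Not knowing the anisotropies therefore multiplies the effective noise variance by $Kv_K/\ell$.

**Remark 6.1.** Suppose that $\psi$ has more than $2d\gamma+1$ derivatives and vanishing moments. Then Theorem 6.1 also holds with $B^s$ replaced by the unit ball of the periodic anisotropic Hölder space, the exponents being restricted to $s_i\leqslant2d\gamma$. Indeed, that ball lies in a fixed multiple of $B^s$ by the usual vanishing moment estimate. The components in our lower bound are single wavelets of bounded Hölder norm, with exponents in this range.

### 6.1. The case $d=2$

Here $v_K\asymp\ell/K$, so the unknown anisotropies cost only a constant. More generally, Theorems 5.1 and 5.3 show that $\hat f^G$ attains the minimax rate on every regular body. By Theorem 5.2, no descendant rule does so.

### 6.2. The case $d\geqslant3$

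For $K\asymp\ell^\kappa$, the variance factor has three regimes:

$$\frac{Kv_K}{\ell}\asymp\begin{cases}1,&0\leqslant\kappa<1,\\ \ell^{\kappa-1}\log\ell,&1\leqslant\kappa<d/2,\\ \ell^{d-1-\kappa},&d/2\leqslant\kappa\leqslant d-1.\end{cases}$$

With few components, finding their anisotropies is cheaper than finding the location of a peak, for which the supremum norm already pays. With very many, little is lost by keeping whole layers. The worst case is $K\asymp\ell^{d/2}$, and it produces the exponent $d/4$.

**Corollary 6.1.** *Let $d\geqslant2$. An estimator attaining the minimax rate on every regular body, with constants that may depend on the body, exists if and only if $d=2$.*

Indeed, the maxiset of such an estimator at the rate $(\varepsilon\ell^{1/2})^\alpha$ contains $W_\gamma$, and Theorem 5.4 forces $d\leqslant2$.

There is no such obstruction under squared $L_2$ loss. The minimax risk on $H(\Omega)$ is then of order $\sum_j\min(\Omega_j^2,\varepsilon^22^{|j|})$ [12]. James–Stein shrinkage of each scale with $|j|\leqslant J$, as in [11], attains it up to a negligible term $O(\varepsilon^2\ell^d)$.

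## 7. Conclusion

On regular Hölder bodies under the supremum norm, the curse of dimensionality has two parts. The gap between the exponents $d/2$ and $d/4$ is due to the method: descendant rules cannot combine evidence from incomparable scales when deciding on a coefficient. The gap between $d/4$ and $1/2$ belongs to the statistical problem.

Our results concern rates in fixed dimension, and we have not sought sharp constants. We also do not characterize the full maxiset of an individual estimator, which in this norm can depend on the signs of the coefficients.

## Appendix A

Unnumbered constants $C$ may change between occurrences.

### A.1. Technical lemmas

Let $\Omega$ be regular. Taking $u=\lambda$ in (3) shows that $r_\Omega(\lambda)\to0$ as $\lambda\to0$. The defining equation gives $r_\Omega(\lambda)\geqslant\min(C^{-1}2^{-\sigma_1n},\lambda2^{n/2})$ for every $n$. Hence, for some $\eta_0>0$ and all small $\lambda$,

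$$\lambda^{1-\eta_0}\leqslant r_\Omega(\lambda)\leqslant1. \tag{4}$$

Also, for small $\lambda$,

$$u\geqslant\lambda^2\ \text{ and }\ 2^{|j|}\geqslant\lambda^{-2}\quad\Longrightarrow\quad\Omega_j\leqslant1\leqslant u2^{|j|}. \tag{5}$$

The sum of $\Omega_j$ over these scales is therefore at most $\beta_\Omega(u)$.

**Lemma A.1.** *Let $s\in\mathcal S_\gamma$ and $N\in\mathbb R$. Let $T_n\in[0,\infty]$ satisfy $T_n\leqslant3\cdot2^{-\gamma N-(N-n)/2}$ for $n\leqslant N$. Then*

$$\sum_j\min(\Omega^s_j,T_{|j|})\leqslant C_\gamma2^{-\gamma N},$$

*where $C_\gamma$ does not depend on $s$ or $N$. In particular, $\beta_{\Omega^s}(u)\leqslant C_\gamma u^{\gamma/(1+\gamma)}$ for all $u>0$.*

**Proof.** Suppose that $|j|=n$ and $\max_ij_i^+s_i\leqslant\gamma(n+h)$. The nonnegative numbers $\gamma(n+h)/s_i-j_i^+$ have sum $h$. Thus $h\geqslant0$, as in [2, Lemma A.1], and at most $(h+2)^d$ scales of the layer satisfy this inequality. Consequently, for $0<\vartheta\leqslant1$,

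$$\sum_{|j|=n}(\Omega_j^s)^\vartheta\leqslant\sum_{h\in\mathbb N}(h+3)^d2^{-\vartheta\gamma(n+h)}\leqslant C2^{-\vartheta\gamma n}.$$

For $n>N$, take $\vartheta=1$. For $n\leqslant N$, use $\min(a,T)\leqslant a^\vartheta T^{1-\vartheta}$ with $\vartheta=1/(2+4\gamma)$. The layer then contributes at most $C2^{-\gamma N-(N-n)/4}$. Summing over $n$ proves the first claim. For the second, take $u=2^{-(1+\gamma)N}$ and $T_n=u2^n$. □

**Lemma A.2.** *Fix a direction $i$ and an integer $q\geqslant0$, and put $Q=2^q$ and $c_0=1/(2C_0^2)$. Let $\mathbb L$ be a finite set of scales with $j_i\geqslant q$, carrying weights $\omega_j\geqslant0$. Then there are a subset $\mathbb L'\subset\mathbb L$, points $x^1,\dots,x^Q$ and an orthonormal family $(e_{a,j})_{a\leqslant Q,\,j\in\mathbb L'}$ such that each $e_{a,j}$ equals some $\pm\psi_{j,k}$ and*

$$\sum_{j\in\mathbb L'}\omega_j\geqslant c_0\sum_{j\in\mathbb L}\omega_j,\qquad e_{a,j}(x^a)\geqslant c_02^{|j|/2}.$$

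**Proof.** Put $m_j(x)=2^{-|j|/2}\max_k|\psi_{j,k}(x)|\leqslant C_0$. By (1),

$$2^{|j|}=\int\sum_k\psi_{j,k}^2\leqslant C_02^{|j|}\int m_j.$$

Hence some $x$ satisfies $\sum_{\mathbb L}\omega_jm_j(x)\geqslant C_0^{-1}\sum_{\mathbb L}\omega_j$. The set $\mathbb L'=\{j\in\mathbb L:m_j(x)\geqslant1/(2C_0)\}$ then has the required weight.

For $j\in\mathbb L'$, choose a basis function realizing $m_j(x)$, with the sign that makes it positive at $x$. Translate these functions and $x$ by the multiples of $2^{-q}$ in direction $i$, modulo $1$. Since $j_i\geqslant q$, the $Q$ translates of each function are distinct signed basis functions. □

**Lemma A.3.** *Let $g,g'$ be independent draws from a finitely supported prior on a class $\mathcal F$ containing $0$. If $\|g\|_\infty\geqslant\Delta$ almost surely and $\mathbb E\exp(\langle g,g'\rangle/\varepsilon^2)\leqslant2$, then $R_\varepsilon^*(\mathcal F)\geqslant\Delta/8$.*

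**Proof.** The $\chi^2$ divergence of the mixture from $\mathbb P_0$ equals $\mathbb E\exp(\langle g,g'\rangle/\varepsilon^2)-1\leqslant1$. Their total variation distance is thus at most $1/2$. One of the two error probabilities of the test $\{\|\hat f\|_\infty\geqslant\Delta/2\}$ is therefore at least $1/4$. An error implies a loss of at least $\Delta/2$. □

### A.2. Proof of Proposition 5.1

Subadditivity of $a\mapsto\min(a,T)$ gives the triangle inequality, and rescaling $u$ gives the homogeneity. Taking $u=2^{-|j|}\Omega_j(f)$ in Definition 5.2 yields

$$\Omega_j(f)\leqslant\mathcal N(f)^{1+\gamma}2^{-\gamma|j|}. \tag{6}$$

With (1), this bounds $\|f\|_\infty$. A Cauchy sequence therefore converges uniformly, and Fatou's lemma gives convergence for $\mathcal N$. This proves part 1. Part 2 follows from Lemma A.1.

For part 3, suppose first that $\Omega$ is regular and $r_\Omega(\lambda)\leqslant C\lambda^\alpha$ for small $\lambda$. Then $\beta_\Omega(\lambda^{2-\alpha}/C)\leqslant C\lambda^\alpha$. Since $\alpha/(2-\alpha)=\gamma/(1+\gamma)$ and $\beta_\Omega$ is bounded, $H(\Omega)\subset W_\gamma$.

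Conversely, let $f\in W_\gamma$. Fix $s\in\mathcal S_\gamma$ and put $\Omega_j=\Omega_j^s+\sup_{j'\geqslant j}\Omega_{j'}(f)$. Then $f\in H(\Omega)$, and $\Omega$ is regular by (6). For $h\in\mathbb N^d$ we have $|j|\leqslant|j+h|-|h|+d$, so

$$\beta_\Omega(u)\leqslant\beta_{\Omega^s}(u)+\sum_{h\in\mathbb N^d}\sum_j\min\big(\Omega_{j+h}(f),2^{d-|h|}u2^{|j+h|}\big)\leqslant Cu^{\gamma/(1+\gamma)}.$$

Now apply (3) with $u=\lambda^{2-\alpha}$. □

### A.3. Proof of Theorem 5.1

Put $\lambda=\varepsilon\sqrt\ell$, $r=r_\Omega(\lambda)$ and $u=\lambda^2/r$.

*Upper bound.* The set $A=\{j:\Omega_j>u2^{|j|}\}$ is hereditary. By (4) and (5), it is contained in $\{|j|\leqslant J\}$. The projection of the data on these scales has bias at most $C_0\sum_{j\notin A}\Omega_j\leqslant C_0r$. Its variance at any point is at most

$$C_0^2\varepsilon^2\sum_{j\in A}2^{|j|}\leqslant C_0^2\varepsilon^2r/u=C_0^2r^2/\ell.$$

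By (2) and the usual bound for a maximum of $e^{C\ell}$ Gaussian variables, its risk is at most $Cr$. This holds with a constant independent of $\Omega$ whenever $r\leqslant1$ and $\Omega_j\leqslant1$ for $|j|>J$.

*Lower bound.* The weights $\omega_j=\min(\Omega_j,u2^{|j|})$ have sum $r$. Let $q=\lfloor(\eta_0/d)\log_2\lambda^{-1}\rfloor$. By (4), the scales with all $j_i<q$ have total weight at most

$$u2^{dq}\leqslant\lambda^{2-\eta_0}/r\leqslant\lambda^{\eta_0}r.$$

Thus, for some direction $i$, a finite set $\mathbb L$ of scales with $j_i\geqslant q$ has weight at least $r/(2d)$. Apply Lemma A.2 and, for $0<\delta\leqslant1$, put

$$g_a=\delta\sum_{j\in\mathbb L'}\omega_j2^{-|j|/2}e_{a,j}\in H(\Omega).$$

These $Q$ functions are orthogonal and satisfy

$$g_a(x^a)\geqslant\frac{\delta c_0^2r}{2d},\qquad\|g_a\|_2^2\leqslant\delta^2ur=\delta^2\varepsilon^2\ell.$$

For the uniform prior, the expectation in Lemma A.3 is at most $1+e^{\delta^2\ell}/Q$. Since $\log Q\asymp\ell$, it is at most $2$ for a small fixed $\delta$. □

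### A.4. Proof of Theorem 5.2

*Part 1.* Write $\lambda=\lambda_\varepsilon$ and $\xi^*=\max_{|j|\leqslant J,\,k}|\xi_{j,k}|$. The event $\{\varepsilon\xi^*>\lambda/2\}$ has probability at most $C\ell^{d-1}\varepsilon^{m^2/8-2}$. The loss of either estimator is always at most $C_0\sum_j\Omega_j+C\ell^{d-1}\xi^*$. Since $m\geqslant6$, the Cauchy–Schwarz inequality shows that this event contributes $O(\varepsilon)$ to the risk. So does the coefficient of the constant function, which we now disregard.

Assume that $\varepsilon\xi^*\leqslant\lambda/2$. If $f=0$, every coefficient is discarded, which proves the claim at zero. Now let $f\in H(\Omega)$. If $\Omega_j\leqslant\lambda2^{|j|/2}/2$, the same holds at all scales $j'\geqslant j$, so both rules discard the whole scale $j$. At any other scale below the cutoff, each coefficient is estimated within $3\lambda/2$. The loss is thus at most

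$$3C_0\sum_{2^{|j|}<\lambda^{-2}}\min(\Omega_j,\lambda2^{|j|/2})+C_0\sum_{2^{|j|}\geqslant\lambda^{-2}}\Omega_j.$$

Let $r=r_\Omega(\varepsilon\ell^{d/2})$ and $u=\varepsilon^2\ell^d/r$. By (5), the second sum is at most $r$. In the first sum, the scales with $2^{|j|/2}\geqslant\lambda/u$ contribute at most $\beta_\Omega(u)=r$. The others contribute at most $C\ell^{d-1}\lambda^2/u\leqslant Cr$. Finally, $\varepsilon\leqslant r$ by (4).

*Part 2.* Let $n$ be the largest integer with $2^{-n(\gamma+1/2)}\geqslant\varepsilon\sqrt\ell$. Taking $u=2^{-n(1+\gamma)}$ in (3) gives

$$r_\Omega(\varepsilon\ell^{d/2})\lesssim\Delta:=\varepsilon\ell^{d-1/2}2^{n/2}\asymp\ell^{d-1}(\varepsilon\sqrt\ell)^\alpha.$$

Apply Lemma A.2, with $q=0$ and unit weights, to the scales of layer $n$ whose entries are all positive. These scales are pairwise incomparable. Put

$$f=\delta\varepsilon\sqrt\ell\sum_{j\in\mathbb L'}e_{1,j},\qquad\delta^2=\min(1,\eta/4).$$

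Then $f\in H(\Omega)$ and $f(x^1)\gtrsim\Delta$. It suffices to show that $\mathbb E_f|\hat f(x^1)|=o(\Delta)$.

Write $\tilde\theta_{j,k}=w_{j,k}\hat\theta_{j,k}$. By (1) and the hypothesis at zero,

$$\mathbb E_0|\tilde\theta_{j,k}|\lesssim2^{-|j|/2}\varepsilon^{\alpha+\eta}. \tag{7}$$

If $|j|>n$, then $\tilde\theta_{j,k}$ has the same law under $f$ and under $0$. These scales contribute $O(\ell^d\varepsilon^{\alpha+\eta})=o(\Delta)$.

We claim that $\mathbb E_f|\tilde\theta_{j,k}|\lesssim\varepsilon$ whenever $|j|\leqslant n$. This is clear if $\theta_{j,k}=0$. Otherwise $|j|=n$, and (7) gives $\mathbb E_0|\tilde\theta_{j,k}|\lesssim\varepsilon^{1+\eta/2}$. Since $\mathbb E_0|\tilde\theta_{j,k}|^3\lesssim\varepsilon^3$, it follows that $\mathbb E_0\tilde\theta_{j,k}^2\lesssim\varepsilon^{2+\eta/4}$. Only one of the observations used by $\tilde\theta_{j,k}$ has a nonzero mean under $f$. The likelihood ratio of these observations therefore has second moment $e^{\delta^2\ell}$, and

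$$\mathbb E_f|\tilde\theta_{j,k}|\lesssim\varepsilon^{1+\eta/8-\delta^2/2}\leqslant\varepsilon.$$

The scales with $|j|\leqslant n$ thus contribute $O(\varepsilon\ell^{d-1}2^{n/2})=o(\Delta)$. □

### A.5. Proof of Theorem 5.3

Let $f\in H(\Omega)$, and let $f_J$ be its projection on the scales with $|j|\leqslant J$. Put

$$T_n(\rho)=2^{n/2}t_n=\rho z_ny(z_n),\qquad b(\rho)=\sum_{|j|\leqslant J}\min(\Omega_j,T_{|j|}(\rho)).$$

The function $b$ is nonincreasing. Since $d\geqslant2$, we have $y(z)\leqslant3\ell^{d/2}z$, whence

$$T_n(\rho)\leqslant3\varepsilon^2\ell^{d/2}2^n/\rho. \tag{8}$$

**Lemma A.4.** *There is $C_1=C_1(d,\psi)$ such that, for all $\Omega$, $f\in H(\Omega)$, $\rho>0$ and $h\geqslant0$,*

$$\mathbb P_f\big(\|\hat f_\rho-f_J\|_\infty>C_1\{b(\rho)+(1+h)\rho\}\big)\leqslant\varepsilon^h.$$

**Proof.** Write $y_n=y(z_n)$. Split the scales with $|j|\leqslant J$ into $A=\{j:T_{|j|}(\rho)\leqslant\Omega_j\}$ and its complement $A'$. All scales with zero threshold belong to $A$. Put $X_{j,k}=\xi_{j,k}$ for $j\in A$, and $X_{j,k}=S_{y_{|j|}}(\xi_{j,k})$ for $j\in A'$. Soft thresholding satisfies

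$$|S_t(\theta+z)-\theta-z|\leqslant t,\qquad|S_t(\theta+z)-\theta-S_t(z)|\leqslant|\theta|.$$

We use the first inequality on $A$ and the second on $A'$. This gives

$$\|\hat f_\rho-f_J-Z\|_\infty\leqslant C_0b(\rho),\qquad\text{where }Z=\varepsilon\sum_{|j|\leqslant J}\sum_kX_{j,k}\psi_{j,k}. \tag{9}$$

Let $\varphi$ be the standard Gaussian density and let $|a|\leqslant y$. By symmetry and the inequality $\cosh x-1\leqslant x^2e^{|x|}/2$,

$$\mathbb Ee^{aS_y(\xi)}-1=2\int_0^\infty(\cosh aw-1)\varphi(w+y)\,dw\leqslant a^2e^{-y^2/2}\int_0^\infty w^2\varphi(w)\,dw=\frac{a^2}{2}e^{-y^2/2}.$$

Fix $x$ and set $a_{j,k}=\ell\varepsilon\psi_{j,k}(x)/(C_0\rho)$. By (1), $\sum_k|a_{j,k}|\leqslant\ell z_{|j|}$, which is at most $y_{|j|}$ on $A'$. By independence,

$$\log\mathbb E\exp\Big(\pm\frac{\ell Z(x)}{C_0\rho}\Big)\leqslant\frac12\sum_{j\in A}\ell^2z_{|j|}^2+\frac12\sum_{j\in A'}\ell^2z_{|j|}^2e^{-y_{|j|}^2/2}.$$

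The numbers $\zeta_n=\ell^dz_n^2$ double with $n$, and each layer has at most $C\ell^{d-1}$ scales. We bound three groups of terms.

- The scales with $\zeta_{|j|}\leqslant1$ contribute at most $C\ell\sum_{\zeta_n\leqslant1}\zeta_n\leqslant C\ell$.
- On $A'$ we have $e^{-y_n^2/2}\leqslant\zeta_n^{-2}$. These scales contribute at most $C\ell\sum_{\zeta_n>1}\zeta_n^{-1}\leqslant C\ell$.
- On the rest of $A$ we have $\ell^2z_n^2\leqslant\ell z_ny_n=\ell T_n(\rho)/\rho$. These scales contribute at most $\ell b(\rho)/\rho$.

Markov's inequality now gives, for all $h\geqslant0$,

$$\mathbb P_f\big(|Z(x)|>C_0\{b(\rho)+(C+h)\rho\}\big)\leqslant2e^{-h\ell}.$$

We conclude with (9), (2) and a union bound over the at most $e^{C\ell}$ points of $\mathbb G_J$. □

We turn to the choice of $\hat\rho$. The largest element $\bar\rho$ of $\mathcal P$ is of order $\varepsilon^{-1}$. By (8), $b(\bar\rho)\leqslant\bar\rho$ for small $\varepsilon$, whatever $\Omega$. Let $\rho_*$ be the smallest $\rho\in\mathcal P$ with $b(\rho)\leqslant\rho$. By monotonicity, $\rho_*\leqslant2(\rho+b(\rho)+\varepsilon)$ for every $\rho>0$.

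By Lemma A.4 with $h=5$, the event

$$\mathcal E=\{\|\hat f_\rho-f_J\|_\infty\leqslant m_0\rho/2\text{ for all }\rho\in\mathcal P\text{ with }\rho\geqslant\rho_*\}$$

has probability at least $1-(J+1)\varepsilon^5$. On $\mathcal E$, the value $\rho_*$ passes the test of Definition 4.3. Hence $\hat\rho\leqslant\rho_*$ and $\|\hat f^G-f_J\|_\infty\leqslant3m_0\rho_*/2$.

In all cases, $\|\hat f^G-f_J\|_\infty\leqslant m_0\bar\rho+\|\hat f_{\bar\rho}-f_J\|_\infty$. By Lemma A.4, this variable has second moment $O(\varepsilon^{-2})$, so the complement of $\mathcal E$ contributes $O(\varepsilon)$ to the risk. We have proved that, uniformly in $\Omega$ and $\rho>0$,

$$R_\varepsilon(\hat f^G,H(\Omega))\leqslant C\Big(\rho+b(\rho)+\varepsilon+\sum_{|j|>J}\Omega_j\Big). \tag{10}$$

For regular $\Omega$, take $\rho=r_\Omega(\varepsilon\ell^{d/4})$ and $u=\varepsilon^2\ell^{d/2}/\rho$. By (8), $b(\rho)\leqslant3\beta_\Omega(u)=3\rho$. By (4) and (5), each of the last two terms of (10) is at most $\rho$. The maxiset statement follows from part 3 of Proposition 5.1. □

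### A.6. Proof of Theorem 6.1

Constants may depend on $\gamma$, but not on $K$ or $\mathbf s$. Note that $\ell^{2-d}\leqslant\ell/K\leqslant v_K\leqslant C\ell$. Let $\Omega=\Omega^{s^1}+\dots+\Omega^{s^K}$.

*Upper bound for known anisotropies.* Lemma A.1 gives $\beta_\Omega(u)\leqslant C_\gamma Ku^{\gamma/(1+\gamma)}$. Taking $u=(\varepsilon^2\ell/K)^{1-\alpha/2}$ in (3), we obtain

$$r_\Omega(\varepsilon\sqrt\ell)\lesssim K(\varepsilon^2\ell/K)^{\alpha/2}.$$

This bound tends to zero uniformly, and $\Omega_j\leqslant K2^{-\gamma|j|}\leqslant1$ for $|j|>J$. The upper bound of Section A.3 therefore applies.

*Upper bound for unknown anisotropies.* Write $v=v_K$. Define $N\in\mathbb R$ by $2^{-N(\gamma+1/2)}=\varepsilon\sqrt v$, and take $\rho=2K2^{-\gamma N}$. For $n\leqslant N$ we have $z_n\leqslant1/(2K\sqrt v)$.

If $v\leqslant1$, then $\ell^d/K^2\leqslant e^v-1\leqslant2v$, so $\ell^dz_n^2\leqslant1$ and $y(z_n)=0$. If $v>1$, then $\ell z_n\leqslant\sqrt v$ and $\ell^dz_n^2\leqslant e^v$, so $y(z_n)\leqslant3\sqrt v$. In both cases,

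$$T_n(\rho)\leqslant3\cdot2^{-\gamma N-(N-n)/2}\qquad(n\leqslant N).$$

Lemma A.1, applied to each component, gives $b(\rho)\lesssim\rho$. It also gives $\sum_{|j|>J}\Omega_j\lesssim K2^{-\gamma J}\leqslant K\varepsilon^{2\gamma}$. Since $\alpha<\min(1,2\gamma)$, (10) bounds the risk by $C\rho=2CK(\varepsilon^2v_K)^{\alpha/2}$.

*Lower bounds.* Let $v=\ell/K$ for known anisotropies and $v=v_K$ for unknown ones. Let $n$ be the largest integer with $2^{-n(\gamma+1/2)}\geqslant\varepsilon\sqrt v$, so that $n\asymp\ell$. Put $q=\lceil n/(2d)\rceil$ and apply Lemma A.2, with unit weights, to

$$\mathbb L=\{j:|j|=n,\ j_i\geqslant q\text{ for all }i\}.$$

Then $D=\#\mathbb L'\asymp\ell^{d-1}$ and $\log Q\asymp\ell$. To each $j\in\mathbb L$ we associate

$$s(j)=(\gamma n/j_1,\dots,\gamma n/j_d)\in\mathcal S_\gamma.$$

For $\mu=\varepsilon\sqrt{\delta v}$ with $0<\delta\leqslant1$, we have $\mu e_{a,j}\in B^{s(j)}$.

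Let $K'=\min(K,D)\asymp K$. Choose $K'$ disjoint subsets of $\mathbb L'$ of common size $M$, where $M=1$ for known anisotropies and $M=\lfloor D/K'\rfloor$ for unknown ones. Draw $a$ uniformly from $\{1,\dots,Q\}$. Independently, draw one scale $j^\nu$ uniformly from the $\nu$th subset, for each $\nu\leqslant K'$. Put

$$g=\mu\sum_{\nu=1}^{K'}e_{a,j^\nu}.$$

Every value of $g$ belongs to $\mathcal F_{\gamma,K}$. If $M=1$, all values belong to a single class $\mathcal F(\mathbf s)$. Moreover,

$$\|g\|_\infty\geqslant c_0K'\mu2^{n/2}\gtrsim\sqrt\delta\,K(\varepsilon^2v)^{\alpha/2}.$$

Two independent draws are orthogonal unless their locations agree. Therefore

$$\mathbb E\exp\frac{\langle g,g'\rangle}{\varepsilon^2}=1-\frac1Q+\frac1Q\Big(1+\frac{e^{\delta v}-1}{M}\Big)^{K'}.$$

This is at most $2$ provided that

$$\delta v\leqslant v^*:=\log\big(1+M(Q^{1/K'}-1)\big).$$

Since $M\geqslant1$, we always have $v^*\geqslant(\log Q)/K'\gtrsim\ell/K$. For unknown anisotropies, $M\gtrsim\ell^{d-1}/K$, and concavity of the logarithm also gives

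$$v^*\geqslant\log\Big(1+\frac{M\log Q}{K'}\Big)\gtrsim\log\Big(1+\frac{\ell^d}{K^2}\Big).$$

In both cases $v^*\gtrsim v$. A small fixed $\delta$ is thus admissible, and Lemma A.3 completes the proof. □

### A.7. Proof of Theorem 5.4

We first bound the minimax risk on the ball $U=\{f:\mathcal N(f)\leqslant\tau\}$, for any fixed $\tau>0$. Put

$$K=\lfloor(\ell/2)^{d/2}\rfloor,\qquad L=\Big(\frac{\tau}{C_\gamma K}\Big)^{1+\gamma}.$$

By Proposition 5.1, $U$ contains $L\mathcal F_{\gamma,K}$. For small $\varepsilon$, the noise level $\varepsilon/L$ satisfies $\log(L/\varepsilon)\geqslant\ell/2$. Theorem 6.1 applies at this level, with $v_K\geqslant\log2$. Since $1-(1+\gamma)(1-\alpha)=\alpha/2$, rescaling the observations gives

$$R^*_\varepsilon(U)\geqslant L\,R^*_{\varepsilon/L}(\mathcal F_{\gamma,K})\gtrsim L^{1-\alpha}K\varepsilon^\alpha\asymp K^{\alpha/2}\varepsilon^\alpha\asymp(\varepsilon\ell^{d/4})^\alpha. \tag{11}$$

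We pass to individual functions by the Baire category argument of the uniform boundedness principle. For fixed $\varepsilon$, the law $\mathbb P_f$ is continuous in total variation as a function of $f\in L_2$. The expectation of each truncated loss is therefore continuous on $W_\gamma$, and $f\mapsto R_\varepsilon(\hat f,f)$ is lower semicontinuous. Hence the sets

$$F_M=\{f\in W_\gamma:R_\varepsilon(\hat f,f)\leqslant Mw_\varepsilon\text{ for all }\varepsilon\leqslant1/M\},\qquad M=3,4,\dots,$$

are closed. By assumption, they cover the complete metric space $W_\gamma$. One of them thus contains $f_0+U$ for some $f_0$ and some $\tau>0$.

Add the coefficients of $f_0$ to the observations, apply $\hat f$, and subtract $f_0$. The resulting estimator has risk at most $Mw_\varepsilon$ on $U$ for all $\varepsilon\leqslant1/M$. Comparison with (11) proves the theorem. □
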